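# Sharp Width Exponents for Hyperparameter Selection in Noise-Driven Linear Reservoirs with tanh Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-probability kernels can rank a grid of reservoir operating points without running a reservoir. We determine how much any selector confined to such a grid must lose, measured in reservoir width. The setting is a leaky linear reservoir with tanh features, scalar Gaussian white-noise input and fixed hyperparameters, as the width $n$ tends to infinity. Errors are population errors of unconstrained linear readouts, on tasks of mean Volterra order at most $\log n$. Each Ginibre, Haar-orthogonal or Gaussian skew-symmetric operating point has a frequency profile $\omega$, given by a conformal map of the complement of its spectral set. A reservoir with profile $\omega'$ and width $n^\gamma$ matches one with profile $\omega$ and width $n$ on all these tasks if $\gamma^2>\max\omega/\omega'$. If $\gamma^2<\max\omega/\omega'$, it fails completely on an explicit linear task that the other solves. For Ginibre recurrence the exponent depends on a single combination of gain and leak. Under the stability guard $0.05$, the best grid of $M$ candidates has exponent exactly $39^{1/(4M)}$, even with oracle selection. A skew-symmetric reservoir of width $n$ solves a task on which every fixed Ginibre operating point fails at width $n^2$. One block-diagonal design of width $n^{1+\varepsilon}$ matches every guarded Ginibre operating point with no selection at all.

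## I. Introduction

A reservoir computer trains only its readout, so its recurrent gain $\sigma_r$, input scale $\sigma_{\rm in}$ and leak rate $\alpha$ must be chosen in advance. Malacarne, Ceni and Gallicchio [1] showed how to make this choice without simulation for a linear recurrence followed by coordinate-wise nonlinear features. They rank a finite grid with a deterministic large-width kernel. They prove that, on a fixed pilot sequence, a wide reservoir selects the same candidate whenever the kernel score has a unique minimizer. They also note that the grid is not refined, and they suggest recurrent topology as a further design variable.

Their theorem compares two ways of ranking the same candidates. It does not say what is lost when the right candidate is absent. A poorly tuned reservoir can be compensated by adding units, so we measure the loss by the number of units required.

We find this exchange rate exactly, at the level of exponents. All results are asymptotic in the width, with fixed hyperparameters and scalar Gaussian white-noise input. They concern the best linear readout, on tasks of mean Volterra order at most $\log n$.

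The main difficulty is that $n$ random features span a random, very ill-conditioned subspace. Two operating points also organize the input history in different bases. We first describe the subspace in the reservoir's own basis, and then compare bases using potential theory.

The contributions are the following.

1. We prove a sharp exchange rate $n\mapsto n^{\gamma^*}$ between any two members of a class of rotation-invariant reservoirs (Theorem 1). The class contains the Ginibre, Haar-orthogonal and skew-symmetric ensembles of [1].
2. We compute $\gamma^*$ for the Ginibre family and obtain the optimal exponent of every grid size (Corollaries 1 and 2). The lower bound applies to kernel-based, exhaustive and Bayesian selection on a fixed grid alike.
3. We give two designs that improve polynomially on grids of Ginibre reservoirs. One changes the topology and wins on a specific task. The other mixes time scales and needs no selection (Corollaries 3 and 4).

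Appendices A–C contain the proofs of the results in Section III.

## II. Background and Problem Formulation

Earlier work relates to this question in three ways.

Capacity theory bounds what a reservoir of given size can compute. Linear memory and total processing capacity are at most $n$ [2], [3]. The memory of a nonlinear network can vary over its whole range with the input scale [4], and it can grow sublinearly in the number of units read out [5]. Topologies have been compared through their controllability matrices [6].

Large-width theory replaces the reservoir by a kernel [1], [7]. Seleznova [8] identifies the depth at which this limit stops describing signal energies in a linear recurrence. Wen et al. [9] quantify hyperparameter transfer across widths in gradient-trained models. In high dimension, $n$ random features are known to resolve roughly the leading $n$ eigenfunctions of their kernel [10]. Proposition 2 is a statement of that kind, but we prove it directly, without the spectral-gap and hypercontractivity hypotheses of [10].

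Approximation theory supplies several of our tools. The effect of pole location on Laguerre expansions is classical [11], and sums of Poisson kernels describe the frequency resolution of rational bases [12]. Our singular-value estimates adapt the Blaschke-product arguments of Walsh [13] and of Fisher and Micchelli [14]. Partition numbers govern the approximation of analytic functions of infinitely many variables [15]. Our sampling step follows the small-ball method [16]. To our knowledge, no earlier work gives the width needed to compensate for a change of operating point in this architecture.

We now fix the model. Let $u_k$ be the input at lag $k\ge0$, with the $u_k$ independent and standard normal. The washed-out state of [1] is

$$
x=\sum_{k\ge0}A^kb\,u_k,\qquad A=(1-\alpha)I_n+\alpha\sigma_rX,\qquad b\sim\mathcal N(0,\alpha^2\sigma_{\rm in}^2I_n).
\tag{1}
$$

Here $\theta=(\sigma_r,\sigma_{\rm in},\alpha)$ has $\sigma_r,\sigma_{\rm in}>0$ and $0<\alpha\le1$, and $X$ is independent of $b$. With $G$ a standard Gaussian matrix, $X$ is either Ginibre, $G/\sqrt n$, or Haar orthogonal, or skew-symmetric, $(G-G^\top)/\sqrt{2n}$.

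Given the weights, let $\mathcal F_n$ be the span of $\tanh x_1,\dots,\tanh x_n$ in $L^2$ of the input law. Put $\mathcal F_n=\{0\}$ if $A$ is unstable. A *task* is a centered function $y(u)$ of unit variance. Its optimal normalized root-mean-square error is

$$
\operatorname{err}_n(y)=\operatorname{dist}(y,\mathcal F_n).
$$

No ridge parameter or training set yields a smaller population error.

Write $y=\sum_dy^{(d)}$ for the Wiener chaos (orthogonal Volterra) expansion. Let $\mathcal Y_n$ be the set of tasks with

$$
\sum_dd\,\|y^{(d)}\|^2=\mathbb E\|\nabla y\|^2\le\log n .
$$

This class contains all linear tasks, all polynomial tasks of degree at most $\log n$, and all $\sqrt{\log n}$-Lipschitz tasks. Their memory is unrestricted.

A second reservoir, of width $n'$ and with errors $\operatorname{err}'_{n'}$, *matches* the first if

$$
\sup_{y\in\mathcal Y_n}\big(\operatorname{err}'_{n'}(y)-\operatorname{err}_n(y)\big)_+\longrightarrow0 .
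$$

All limits are in probability over the weights as $n\to\infty$.

## III. The Exchange Rate Between Tuning and Width

We write "w.h.p." for "with probability tending to one". The notation $a\lesssim a'$ means $a\le(\log n)^Ca'$. Constants $c,C>0$ may depend on all fixed parameters, but not on $n$. The open unit disk is $\mathbb D$ and its boundary is $\mathbb T$.

### A. Regular families and their profiles

Let $S\subset\mathbb D$ be compact, convex, symmetric about the real axis and not a single point. A family $(A,b)$ of random reservoirs, indexed by $n$, is *regular with spectral set $S$* if the following hold.

- **(R1)** $(OAO^\top,Ob)$ has the law of $(A,b)$ for every orthogonal $O$.
- **(R2)** For each open $U$ with $S\subset U\subset\mathbb D$, w.h.p. the spectrum of $A$ lies in $U$, and $\|f(A)b\|\lesssim\sqrt n\sup_U|f|$ for all $f$ holomorphic in $\mathbb D$.
- **(R3)** W.h.p., $\|p(A)b\|\gtrsim\sqrt n\max_S|p|$ for all complex polynomials of degree at most $\ell=\lfloor\log^3n\rfloor$.

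**Proposition 1 (Three regular ensembles).** *For Ginibre or Haar $X$, let $S$ be the closed disk with center $1-\alpha$ and radius $\alpha\sigma_r$. For skew-symmetric $X$, let $S=1-\alpha+i[-2\alpha\sigma_r,2\alpha\sigma_r]$. If $S\subset\mathbb D$, the family (1) is regular with spectral set $S$.*

Let $\Phi$ map $\mathbb D\setminus S$ conformally onto an annulus $\{e^{-\mu}<|w|<1\}$, taking $\mathbb T$ to $\mathbb T$. The *profile* of the family is

$$
\omega(\phi)=|\Phi'(e^{i\phi})| .
$$

It is positive, continuous and even, and it has mean one. Physically, it is the charge density induced on a grounded unit circle by a charged conductor $S$.

### B. What a reservoir of width $n$ can compute

Define the horizon

$$
L=L(n)=\frac{3}{2\pi^2}\log^2n,\qquad\text{so that}\qquad n=e^{\pi\sqrt{2L/3}} .
$$

Identify a square-summable filter $(f_k)$ with $f(z)=\sum f_kz^k$ in the Hardy space $H^2$. Let $\mathcal Cf=f(A)b/\sqrt n$. This operator has singular values $s_0\ge s_1\ge\cdots$ and a real orthonormal basis $e_0,e_1,\dots$ of right singular vectors.

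The variables $\xi_k=\langle e_k,u\rangle$ are independent and standard normal. For a finitely supported multi-index $m$, let $h_m$ be the normalized Hermite product in these variables. Fix an integer $J$ with $\log^2n\ll J\ll\log^3n$. The *degree* and *energy* of $h_m$ are

$$
|m|=\sum_km_k,\qquad E(m)=\sum_k\min(k,J)\,m_k .
$$

**Proposition 2 (Energy threshold).** *Fix a regular family and $\varepsilon\in(0,1)$, and let $D=O(L^{3/4})$. The following limits hold uniformly over unit vectors $y$ of degree at most $D$.*

*(a) If $y$ involves only $h_m$ with $E(m)\ge(1+\varepsilon)L$, its projection on $\mathcal F_n$ tends to zero.*

*(b) If $y$ involves only $h_m$ with $|m|$ odd and $E(m)\le(1-\varepsilon)L$, then $\operatorname{dist}(y,\mathcal F_n)\to0$.*

*Interpretation and proof idea.* A monomial of energy $E$ enters each feature with size about $e^{-\mu E}$. To isolate it, the readout must cancel the larger monomials, and these are counted by integer partitions of numbers up to $E$. With $n$ units this is possible up to $E\approx L$. The decay rate $\mu$ drops out of the count.

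### C. Comparing two operating points

The lower bounds use delayed band-pass filters. For $\phi\in[0,\pi]$ and $0<\lambda_-<\lambda_+$, set

$$
P_\phi(z)=z^2-\tfrac1{16}(z^2-2z\cos\phi+1)^2,\qquad f=\frac{z^kP_\phi^{\,q}}{\|P_\phi^{\,q}\|},
\tag{2}
$$

where $k=\lfloor\lambda_-L\rfloor$ and $q=\lfloor(\lambda_+-\lambda_-)L/4\rfloor$. We call the linear task $y_n=\langle f,u\rangle$ the *packet* at frequency $\phi$ with lags $[\lambda_-,\lambda_+]$.

**Proposition 3 (Reach at one frequency).** *Take a regular family with profile $\omega$, at width $n'=n^{\gamma+o(1)}$ with $\gamma>0$. Its error on this packet tends to $0$ if $\gamma^2\omega(\phi)>\lambda_+$, and to $1$ if $\gamma^2\omega(\phi)<\lambda_-$.*

**Theorem 1 (Exchange rate).** *Take two regular families with profiles $\omega$ and $\omega'$, at widths $n$ and $n'=n^{\gamma+o(1)}$ with $\gamma>0$. Let*

$$
\gamma^*=\max_\phi\sqrt{\omega(\phi)/\omega'(\phi)} .
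$$

*(a) If $\gamma>\gamma^*$, the second reservoir matches the first.*

*(b) If $\gamma<\gamma^*$, there are deterministic linear tasks $y_n$, with memory $O(\log^2n)$, such that $\operatorname{err}_n(y_n)\to0$ and $\operatorname{err}'_{n'}(y_n)\to1$.*

*Interpretation and proof idea.* At frequency $\phi$, a reservoir reaches back $\omega(\phi)L(n)$ steps. Raising the width to the power $\gamma$ multiplies this reach by $\gamma^2$, which gives (b). Part (a) says that no nonlinear task in $\mathcal Y_n$ is a worse obstruction. It follows by taking tensor powers of an inequality between the two singular bases.

Both profiles have mean one. Hence, unless they coincide, each family beats the other by a polynomial factor on some task.

## IV. Consequences for Hyperparameter Selection

### A. One effective hyperparameter

For $\sigma_r<1$, define

$$
\kappa(\theta)=\sqrt{1+\frac{4(1-\alpha)}{\alpha^2(1-\sigma_r^2)}} .
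$$

**Corollary 1.** *For Ginibre or Haar operating points $\theta,\theta'$ with gains below one, put $\kappa=\kappa(\theta)$ and $\kappa'=\kappa(\theta')$. Then*

$$
\gamma^*=\sqrt{\max(\kappa/\kappa',\ \kappa'/\kappa)} .
$$

*Proof.* Let $a_\pm=1-\alpha\pm\alpha\sigma_r$ and $h(z)=(1+z)/(1-z)$. Direct calculation gives $h(a_+)h(a_-)=\kappa^2$. Choose $a$ with $h(a)=\kappa$, and let $\Phi(z)=(z-a)/(1-az)$. Then $h\circ\Phi=h/\kappa$, so $\Phi(a_+)=-\Phi(a_-)$. Thus $\Phi$ takes $S$ to a disk centered at zero, and

$$
\omega(\phi)=\frac{\kappa}{\cos^2(\phi/2)+\kappa^2\sin^2(\phi/2)} .
\tag{3}
$$

The ratio of two such profiles is monotone on $[0,\pi]$, with endpoint values $\kappa/\kappa'$ and $\kappa'/\kappa$. ∎

Equivalently, $2\log\gamma^*$ is the hyperbolic distance between the hyperbolic centers of the two spectral disks. The input scale does not enter. At gain $0.9$, for example, exchanging the leak rates $1$ and $0.5$ costs the exponent $2.56$, to two decimals, in either direction.

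### B. The limit of every finite grid

Fix $\delta\in(0,1)$. Let $\Theta_\delta$ be the set of Ginibre operating points that pass the stability guard $1-\alpha+\alpha\sigma_r\le1-\delta$ of [1]. Put

$$
\gamma_M=\Big(\frac{2-\delta}{\delta}\Big)^{1/(4M)} .
$$

**Corollary 2 (Optimal grids).** *Let the candidates have width $n^{\gamma+o(1)}$, with $\gamma>0$.*

*(a) Suppose $\gamma<\gamma_M$. For every fixed grid of $M$ points in $\Theta_\delta$, there are $\theta\in\Theta_\delta$ and deterministic linear tasks with two properties. The error of $\theta$ at width $n$ tends to zero. Every candidate has error at least $1/\sqrt2-o(1)$.*

*(b) There is a grid of $M$ points such that, for $\gamma>\gamma_M$, each $\theta\in\Theta_\delta$ at width $n$ is matched by one of its candidates.*

*Proof.* On $\Theta_\delta$ we have $1\le\kappa<h(1-\delta)=(2-\delta)/\delta$. The lower value is attained at $\alpha=1$. The upper value is approached as $\sigma_r\to0$ with $\alpha(1-\sigma_r)=\delta$. By connectedness, $\log\kappa$ fills an interval of length $4M\log\gamma_M$.

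For (b), cut this interval into $M$ equal parts, place candidates at the midpoints and apply Corollary 1.

For (a), the intervals of radius $2\log\gamma$ around the candidates' values $\log\kappa_j$ cannot cover it. So there is $\theta$ such that, for each $j$, either $\gamma^2\kappa_j<\kappa$ or $\gamma^2/\kappa_j<1/\kappa$.

By (3), $\omega(0)=\kappa$ and $\omega(\pi)=1/\kappa$. Take packets $y^0$ and $y^\pi$ at these two frequencies, with lags just below $\kappa$ and $1/\kappa$ respectively. By Proposition 3, $\theta$ solves both, while each candidate's feature space is asymptotically orthogonal to at least one.

Since $\max_{\mathbb T}|P_0P_\pi|<1$, the two packets are asymptotically orthogonal. Let $y$ be their normalized sum. Each candidate's residual on $y$ has inner product $1/\sqrt2-o(1)$ with a packet that it misses. ∎

Part (a) allows the selector to know all test errors. For the guard $\delta=0.05$ used in [1], $\gamma_M=39^{1/(4M)}$. This is about $2.50$, $1.58$ and $1.20$ for $M=1,2,5$.

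### C. Two designs outside the Ginibre family

**Corollary 3 (Topology can beat tuning).** *Take skew-symmetric recurrence with $\alpha=1$ and $\varrho=2\sigma_r<1$. Let*

$$
0<\gamma<\Big(\frac{1+\varrho^2}{1-\varrho^2}\Big)^{1/4}.
$$

*There is one sequence of linear tasks on which its error at width $n$ tends to $0$, while every fixed Ginibre or Haar operating point with gain below one has error tending to $1$ at width $n^{\gamma+o(1)}$. For $\varrho=0.95$, one may take $\gamma=2.1$.*

*Proof.* The differential $dz/\sqrt{(z^2+\varrho^2)(1+\varrho^2z^2)}$ is holomorphic on $\mathbb D\setminus S$. It is purely imaginary along $\mathbb T$ and along $S=i[-\varrho,\varrho]$. The real part of its integral is therefore single-valued and constant on each boundary component, so it is an affine function of $\log|\Phi|$. Hence

$$
\omega(\phi)=\frac{c}{|1+\varrho^2e^{2i\phi}|}.
$$

Since $\omega$ has mean one, Cauchy–Schwarz gives $c\ge\sqrt{1-\varrho^4}$. Thus $\omega(\pi/2)>\gamma^2$. Every profile (3) has the value $2\kappa/(1+\kappa^2)\le1$ at $\pi/2$. Apply Proposition 3 to a packet at $\pi/2$ with $\gamma^2<\lambda_-<\lambda_+<\omega(\pi/2)$. ∎

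**Corollary 4 (No selection needed).** *Choose $\theta_1,\theta_2,\dots\in\Theta_\delta$ whose values $\kappa(\theta_j)$ are dense in $[1,(2-\delta)/\delta)$. Form a block-diagonal reservoir whose $j$th block has Haar recurrence, parameters $\theta_j$ and $\lfloor2^{-j}n'\rfloor$ units. For every $\gamma>1$, this reservoir with $n'=\lfloor n^\gamma\rfloor$ matches each fixed $\theta\in\Theta_\delta$ at width $n$.*

*Proof.* By Corollary 1, some $\theta_j$ has exponent below $\gamma$ relative to $\theta$. Block $j$ has $n^{\gamma+o(1)}$ units, so Theorem 1(a) applies to it. The other blocks only enlarge the feature space. ∎

## V. Discussion

*Tuning versus heterogeneity.* A homogeneous Ginibre reservoir pays a polynomial price for a wrong value of $\kappa$. A heterogeneous one avoids that price with $n^{1+\varepsilon}$ units. Mixing time scales is an established design principle [17], and Corollaries 2 and 4 quantify its benefit in this model. The blocks have different propagation coefficients, so the mixture gives up the diagonal self-averaging on which the kernel of [1] rests.

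*Relation to zero-rollout selection.* The consistency result of [1] fixes the pilot and a positive ridge parameter, and nothing here contradicts it. Our results identify the loss that remains when the ranking is perfect.

*Scope and extensions.* Our statements that a reservoir solves a task use unlimited training data and readout weights as large as $\exp(O(\log^2n))$. Our statements that it fails hold for every linear readout. Lower-order terms depend on $\mu$ and $\sigma_{\rm in}$, and we make no numerical claim for the widths used in [1]. That paper's theorems assume bounded inputs, whereas ours assume Gaussian inputs. We do not treat cyclic or circulant recurrence, or hyperparameters that vary with $n$. We also do not know the exchange rate for tasks of unrestricted order.

## VI. Conclusion

For these noise-driven reservoirs and the tasks in $\mathcal Y_n$, the width exponent of an operating point is determined by one function on the unit circle. Within the Ginibre family that function is determined by one number. This gives the exact cost of every grid size, and it shows how changing the topology or mixing time scales can do better.

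## Appendix A. The Linear Part of the Reservoir

### A. Proof roadmap and notation

This appendix verifies regularity and controls the singular system of $\mathcal C$. Appendix B turns these estimates into Proposition 2. Appendix C compares two singular systems.

Put $V=-\log|\Phi|$ on $\overline{\mathbb D}\setminus S$ and $V=\mu$ on $S$. Then $V/\mu$ is the harmonic measure of $S$. By reflection across $\mathbb T$,

$$
V(e^{-t+i\phi})=t\,\omega(\phi)+O(t^2).
\tag{4}
$$

For $0<t<\mu$, the level set $\Gamma_t=\{V=t\}$ is an analytic Jordan curve around $S$.

There is a probability measure $\nu$ on $S$, the Green equilibrium measure [18, Sec. II.5], such that

$$
V(z)=\int\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|\,d\nu(\zeta).
$$

Let $B_k$ be Blaschke products of degree $k$ with zeros in $S$, whose empirical zero distributions converge weakly to $\nu$. For fixed $t$ and $\eta>0$, it follows that

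$$
c\,e^{-k(t+\eta)}\le|B_k|\le Ce^{-k(t-\eta)}\qquad\text{on }\Gamma_t,\quad k\ge0.
\tag{5}
$$

### B. Proof of Proposition 1

Condition (R1) is immediate, and $\|b\|\asymp\sqrt n$ w.h.p.

For (R2), the Haar and skew-symmetric matrices are normal, with $\|X\|=1$ and $\|X\|\to2$ respectively [19]. In the Ginibre case, $\limsup_n\|X^k\|\le k+1$ almost surely for each fixed $k$ [20]. By submultiplicativity, for each $R>1$ we have w.h.p. $\|X^j\|\le CR^j$ for all $j$. Cauchy's estimates on a slightly larger circle give (R2).

For (R3) in the Ginibre and Haar cases, put $q_0=b/\|b\|$. Let $q_{k+1}$ be the normalized component of $Xq_k$ orthogonal to $q_0,\dots,q_k$. Condition on $b,Xq_0,\dots,Xq_{k-1}$. In the Ginibre case, $Xq_k$ is then $\mathcal N(0,I/n)$. In the Haar case, it is uniform on the unit sphere of a subspace of dimension $n-k$. Either way,

$$
\mathbb E\|Xq_k-q_{k+1}\|^2\le C(k+1)/n\qquad(k\le\ell).
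$$

So w.h.p. all these distances are at most $n^{-1/3}$. On the span of $q_0,\dots,q_\ell$, the matrix $X$ is then within $\sqrt{\ell+1}\,n^{-1/3}$ of the isometric shift. Induction gives $\|X^kq_0-q_k\|\le n^{-1/4}$ for $k\le\ell$. Consequently,

$$
\Big\|\sum_{k\le\ell}c_kX^kq_0\Big\|\ge\tfrac12\|c\|_2\ge\frac1{2\sqrt{\ell+1}}\max_{|z|\le1}\Big|\sum_{k\le\ell}c_kz^k\Big| .
$$

An affine change of variable gives (R3).

In the skew-symmetric case, $iX$ is a Hermitian Wigner matrix. By the local semicircle law [19], w.h.p. the number of its eigenvalues in each interval is within $\sqrt n$ of the semicircle prediction. Cut $[-2,2]$ into intervals of length $\ell^{-2}$. Each contains at least $cn\ell^{-3}$ eigenvalues.

For the spectral projection $\Pi$ of such an interval, $b^\top\Pi b$ has conditional mean at least $cn\ell^{-3}$ and conditional variance $O(n)$. Thus w.h.p. $b^\top\Pi b\gtrsim n$ for every interval. By Markov's polynomial inequality, a polynomial of degree at most $\ell$ has at least half its maximal modulus throughout one of the intervals. This proves (R3). ∎

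### C. The singular system

**Lemma 1.** *Fix a regular family, $\eta>0$ and $t\in(0,\mu)$. W.h.p. the following hold.*

*(a) $s_k\lesssim e^{-k(\mu-\eta)}$ for all $k$, and $s_k\gtrsim e^{-k(\mu+\eta)}$ for $k\le J$.*

*(b) If $k\le J$, $\|f\|=1$ and $f\perp e_0,\dots,e_{k-1}$, then $|f(z)|\lesssim e^{-k(V(z)-\eta)}$ on any fixed compact subset of $\mathbb D$.*

*(c) For $k\le J$ and $f\in H^2$, $|\langle f,e_k\rangle|\lesssim e^{k(t+\eta)}\max_{\Gamma_t}|f|$.*

*Proof.* We complexify $H^2$, and we may replace $\eta$ by a fixed multiple of itself.

The subspace $B_kH^2$ has codimension $k$. Apply (R2) inside a curve $\Gamma_{t'}$ with $t'$ near $\mu$, and use (5). The min–max principle gives the upper bound in (a).

Now let $\|f\|\le1$. Its Taylor polynomial of degree $\ell$ approximates it within $Ce^{-c\ell}$ near $S$. So (R2) and (R3) give $\max_S|f|\lesssim\|\mathcal Cf\|+e^{-c\ell}$.

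Since $\log|f|$ is subharmonic,

$$
\log|f(z)|\le\frac{V(z)}\mu\log\max_S|f|+C
$$

on compact subsets of $\mathbb D$. Indeed, the contribution of $\mathbb T$ is at most the Poisson integral of $\log^+|f|\le|f|$. Therefore

$$
|f(z)|\lesssim\big(\|\mathcal Cf\|+e^{-c\ell}\big)^{V(z)/\mu}.
\tag{6}
$$

In (b) we have $\|\mathcal Cf\|\le s_k$. Since $J=o(\ell)$, (b) follows from (6).

The space $H^2\ominus B_{k+1}H^2$ has dimension $k+1$, so it contains a unit vector $f\perp e_0,\dots,e_{k-1}$. The quotient $f/B_{k+1}$ is rational, has poles only in $S$ and vanishes at infinity. The maximum principle outside $\Gamma_{\mu/2}$, together with (5) and (6), gives

$$
1\le\max_{\mathbb T}|f|\le\max_{\Gamma_{\mu/2}}|f/B_{k+1}|\lesssim e^{k(\mu/2+\eta)}(s_k+e^{-c\ell})^{1/2}.
$$

For $k\le J$, the term $e^{-c\ell}$ can be absorbed. This completes (a).

For (c), normalize so that $\max_{\Gamma_t}|f|=1$, and define

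$$
p(z)=\frac1{2\pi i}\oint_{\Gamma_t}f(\zeta)\,\frac{B_k(\zeta)-B_k(z)}{B_k(\zeta)(\zeta-z)}\,d\zeta .
$$

This function is holomorphic near $\overline{\mathbb D}$, and (5) gives $\|p\|\le Ce^{k(t+\eta)}$. Inside $\Gamma_t$,

$$
f(z)-p(z)=\frac{B_k(z)}{2\pi i}\oint_{\Gamma_t}\frac{f(\zeta)\,d\zeta}{B_k(\zeta)(\zeta-z)} .
$$

Using (5) on a curve close to $S$, and then (R2), we get $\|\mathcal C(f-p)\|\lesssim e^{k(t-\mu+3\eta)}$. Finally,

$$
|\langle f,e_k\rangle|\le\|p\|+\|\mathcal C(f-p)\|/s_k\lesssim e^{k(t+4\eta)} .\qquad∎
$$

## Appendix B. The Energy Threshold

### A. Preliminaries

Throughout, $\eta>0$ is fixed and small in terms of $\varepsilon$ and $\mu$. For a polynomial, $\|p\|_1$ denotes the sum of the absolute values of its monomial coefficients.

By (R1), the matrix $O$ of left singular vectors of $\mathcal C$ may be taken Haar distributed. Then

$$
x_i=\sum_kv_{ik}\xi_k,\qquad v_{ik}=s_kw_{ik},\qquad w_{ik}=\sqrt n\,O_{ik},
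$$

with $v_{ik}=0$ for $k\ge n$. Generate $O$ from a Gaussian matrix by Gram–Schmidt. This gives

$$
(w_{ik})_{k<J}=g_iT,
$$

where the $g_i\in\mathbb R^J$ are independent standard Gaussian rows and $T$ is upper triangular.

W.h.p. $\|T\|,\|T^{-1}\|\le2$, because the singular values of an $n\times J$ Gaussian matrix are $(1+o(1))\sqrt n$. Also, w.h.p. all $|g_{ik}|$ and $|w_{ik}|$ are at most $\log n$. Lemma 1(a) then gives $\sum_k|v_{ik}|e^{(\mu-2\eta)k}\lesssim1$. Raising this to the power $d$ yields, for every $E_0$,

$$
\sum_{|m|=d,\ E(m)\ge E_0}\frac{d!}{m!}\,|v_i^m|\le(\log n)^{Cd}e^{-(\mu-2\eta)E_0}.
\tag{7}
$$

Let $a_d(r)=\mathbb E\tanh^{(d)}(rZ)$, with $Z$ standard normal. Gaussian integration by parts gives

$$
\langle h_m,\tanh x_i\rangle=a_{|m|}(\|v_i\|)\,v_i^m/\sqrt{m!}.
\tag{8}
$$

Cauchy's estimates give $\sup_{\mathbb R}|\tanh^{(d)}|\le C\,d!$. For odd $d$, the identity $\tanh x=\int_0^\infty\sin(sx)/\sinh(\pi s/2)\,ds$ gives

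$$
|a_d(r)|=\int_0^\infty\frac{s^de^{-r^2s^2/2}}{\sinh(\pi s/2)}\,ds\ge\frac{c}{(d+1)(1+r)^{d+1}} .
\tag{9}
$$

The inequality comes from restricting the integral to $s\le1/(1+r)$.

**Lemma 2 (Bounded partitions).** *There is $r=r(\eta)$ such that, for large $n$, one can find $n$ multi-indices with the following properties. They have a common odd degree and energy at most $(1+\eta)L$. They are supported on $k\le r\sqrt L$, and all their entries are at most $r$.*

*Proof.* Put $L_1=(1+\eta/2)L$ and $t=\pi/\sqrt{6L_1}$. For $1\le k\le r\sqrt L$, let $m_k=\min(Z_k,r)$, where the $Z_k$ are independent and $\mathbb P(Z_k\ge j)=e^{-tkj}$ for integers $j\ge0$.

The energy has mean at most $\sum_kk/(e^{tk}-1)\le\pi^2/(6t^2)=L_1$, and variance $O(L^{3/2})$. So it exceeds $(1+\eta)L$ with probability $o(1)$.

The entropy of $m$, multiplied by $t$, is a Riemann sum. By monotone convergence, its limit tends, as $r\to\infty$, to

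$$
\int_0^\infty\Big(\frac s{e^s-1}-\log(1-e^{-s})\Big)ds=\frac{\pi^2}3 .
$$

Now $\pi^2/(3t)=\sqrt{1+\eta/2}\,\log n$. For large fixed $r$, the entropy is therefore at least $(1+c)\log n$.

There are only $e^{O(\sqrt L)}$ possible values of $m$, so the event of excessive energy contributes $o(\log n)$ to the entropy. Hence at least $n^{1+c/2}$ values have energy at most $(1+\eta)L$. They have $O(\sqrt L)$ different degrees, so $n$ of them share one. Choose $m_0\in\{0,1\}$ to make that degree odd. ∎

**Lemma 3 (Small values).** *Let $p$ have degree at most $r$ in each of $k$ independent standard normal variables, and let its largest coefficient have modulus one. Then $\mathbb E|p|^{-1/(2r)}\le C^k$.*

*Proof.* For complex $z$, $\mathbb E|Z-z|^{-1/2}\le C(1+|z|)^{-1/2}$. In one variable, write $p(Z)=a\prod_j(Z-z_j)$. Every coefficient is at most $|a|\prod_j(1+|z_j|)$ in modulus. Hölder's inequality thus gives $\mathbb E|p|^{-1/(2r)}\le C|p_j|^{-1/(2r)}$ for each nonzero coefficient $p_j$.

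In several variables, apply this to the last variable. Retain the coefficient polynomial that contains the largest coefficient of $p$, and use induction. ∎

### B. Proof of Proposition 2(a)

We first show that the features cannot cancel too accurately. Take the $n$ multi-indices of Lemma 2, of common degree $d=O(\sqrt L)$. For each $i$, choose a combination $p_i$ of the corresponding monomials that vanishes at all $g_j$ with $j\ne i$. This imposes only $n-1$ linear conditions. Normalize its largest coefficient to modulus one, and choose it measurably from those rows alone.

Since $p_i$ is independent of $g_i$, Lemma 3 and Markov's inequality give

$$
\mathbb P\big(|p_i(g_i)|<e^{-C\sqrt L}\big)\le n^{-2}
$$

for a large enough $C$. So w.h.p. none of these $n$ events occurs.

Substitute $g_k=\sum_{j\le k}(T^{-1})_{jk}v_j/s_j$. By Lemma 1(a), this linear form has $\|\cdot\|_1\lesssim e^{k(\mu+\eta)}$. We obtain homogeneous polynomials $q_i=\sum_mq_{i,m}v^m$ of degree $d$, with

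$$
q_i(v_j)=p_i(g_j),\qquad\|q_i\|_1\le e^{(\mu+\eta)(1+\eta)L+o(L)} .
$$

Let $\chi_i=\sum_mq_{i,m}\sqrt{m!}\,h_m$. By (8),

$$
\langle\chi_i,\tanh x_j\rangle=a_d(\|v_j\|)\,p_i(g_j).
$$

This vanishes for $j\ne i$. For $j=i$, its modulus is at least $e^{-o(L)}$, by (9) and $\|v_i\|\lesssim1$. Also $\|\chi_i\|\le\sqrt{d!}\,\|q_i\|_1$. Pairing with $\chi_i$, we find that every unit vector $\sum_jc_j\tanh x_j$ satisfies

$$
\max_i|c_i|\le e^{(\mu+\eta)(1+\eta)L+o(L)} .
\tag{10}
$$

Now let $y$ be as in (a). Since $D\log L=o(L)$, (7) and (8) give

$$
\max_i|\langle y,\tanh x_i\rangle|\le e^{-(\mu-2\eta)(1+\varepsilon)L+o(L)} .
$$

Combine this with (10) and sum over the $n=e^{o(L)}$ units. For small $\eta$, the projection of $y$ on $\mathcal F_n$ has norm at most $e^{-cL}$. ∎

### C. Proof of Proposition 2(b)

*Step 1: units with small states.* Let $K=\lceil L^{1/5}\rceil$ and

$$
I=\{i:\ |g_{ik}|\le e^{-K}\text{ for all }k<K\}.
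$$

Each unit belongs to $I$ with probability $e^{-O(K^2)}=n^{-o(1)}$. So w.h.p. $|I|=n^{1-o(1)}$. Because $T$ is triangular, $|w_{ik}|\le2Ke^{-K}$ for $i\in I$ and $k<K$. With Lemma 1(a), this gives $\|v_i\|\le e^{-c_0K}$ on $I$, for a constant $c_0>0$.

Set $D'=\lceil2\mu L/(c_0K)\rceil$. This is of order $L^{4/5}$, so it exceeds $D$ for large $n$. Let $\mathcal P$ be the span of the monomials with $|m|\le D'$ and $E(m)\le(1-\varepsilon/2)L$. These involve only variables with index below $J$.

An integer $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions [21, Thm. 14.5]. Hence $\dim\mathcal P\le n^{1-c}$. Moreover, $\mathcal P$ is preserved when each variable is replaced by a linear combination of variables with no larger index.

*Step 2: sampling.* Let $\Delta$ be diagonal, with $\Delta_k=e^{-K}$ for $k<K$ and $\Delta_k=1$ otherwise. Put $\tilde g_i=g_i\Delta^{-1}$. We claim that w.h.p.

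$$
\|p\|_1\le e^{o(L)}\max_{i\in I}|p(\tilde g_i)|\qquad\text{for all }p\in\mathcal P .
\tag{11}
$$

Given $I$, the vectors $\tilde g_i$, $i\in I$, are independent with a common log-concave product law. Their first $K$ coordinates have a density on $[-1,1]$ that is at least half the uniform density. The other coordinates are standard normal.

Expand $p$ in normalized Legendre polynomials in the first $K$ variables and normalized Hermite polynomials in the others. The products that occur are indexed by the monomials of $\mathcal P$, and each has $\|\cdot\|_1\le(CD')^{D'}$. Therefore

$$
\|p\|_1\le\sqrt n\,2^{K/2}(CD')^{D'}\|p(\tilde g)\|_{L^2}.
$$

The Carbery–Wright inequality [22] states that, for any log-concave probability law and any polynomial of degree at most $d$,

$$
\mathbb P\big(|p|\le s\|p\|_{L^2}\big)\le Cd\,s^{1/d},
$$

with $C$ absolute. So there is $\tau=e^{-O(D'\log L)}$ such that each fixed $p\in\mathcal P$ with $\|p\|_1=1$ satisfies

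$$
\mathbb P\Big(\max_{i\in I}|p(\tilde g_i)|<\tau\ \Big|\ I\Big)\le2^{-|I|}.
$$

W.h.p. we also have $|p(\tilde g_i)|\le(\log n)^{D'}\|p\|_1$ for all $p\in\mathcal P$ and $i\in I$. The unit $\|\cdot\|_1$-sphere of $\mathcal P$ has a net of radius $\tau(\log n)^{-D'}/2$ with $e^{O(L\dim\mathcal P)}=e^{o(|I|)}$ points. A union bound over this net proves (11).

*Step 3: recovering coefficients.* Put $\tilde w_k=w_k/\Delta_k$. Then

$$
v_k=s_k\Delta_k\tilde w_k,\qquad\tilde g=\tilde w\,\Delta T^{-1}\Delta^{-1}.
$$

The last matrix is upper triangular. Its entries have modulus at most $2$, because $\Delta_k$ is nondecreasing. Thus each $q=\sum_mq_mv^m\in\mathcal P$ can be written as $q(v)=p(\tilde g)$ with $p\in\mathcal P$, and

$$
|q_m|\prod_k(s_k\Delta_k)^{m_k}\le(2J)^{D'}\|p\|_1 .
$$

Use (11), Lemma 1(a) and $KD=o(L)$. For $|m|\le D$ and $E(m)\le(1-\varepsilon)L$, we obtain

$$
|q_m|\le e^{(\mu+\eta)(1-\varepsilon)L+o(L)}\max_{i\in I}|q(v_i)| .
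\tag{12}
$$

*Step 4: the readout.* Write $y=\sum_my_m\xi^m$ in monomials. Only odd $|m|\le D$ with $E(m)\le(1-\varepsilon)L$ occur, and $\sum_m|y_m|\le\sqrt n(CD)^D=e^{o(L)}$. Put $\beta_m=m!\,y_m/a_{|m|}(0)$ for these $m$, and $\beta_m=0$ otherwise. By (9), $\sum_m|\beta_m|\le e^{o(L)}$.

Apply the Hahn–Banach theorem to the functional $q\mapsto\sum_m\beta_mq_m$, using (12). It gives coefficients $(c_i)_{i\in I}$ such that $\sum_ic_iv_i^m=\beta_m$ for every monomial of $\mathcal P$, and

$$
\sum_i|c_i|\le e^{(\mu+\eta)(1-\varepsilon)L+o(L)} .
\tag{13}
$$

Expand each $\tanh x_i$ by Taylor's formula to order $D'$. In $\sum_ic_i\tanh x_i$, the monomials of $\mathcal P$ sum exactly to $y$. Two errors remain for each unit.

- The Taylor remainder is at most $C|x_i|^{D'+1}$. Its $L^2$ norm is at most $e^{-c_0KD'+o(L)}\le e^{-2\mu L+o(L)}$.
- The remaining monomials have degree at most $D'$ and energy above $(1-\varepsilon/2)L$. Each has $\|\xi^m\|\le(2D')^{D'/2}=e^{o(L)}$. By (7), their total norm is at most $e^{-(\mu-2\eta)(1-\varepsilon/2)L+o(L)}$.

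After multiplication by (13), both are at most $e^{-cL}$ for small $\eta$. None of the events used depends on $y$. ∎

## Appendix C. The Exchange Rate

We use the same $J$ at widths $n$ and $n'$, and we note that $L(n')=(\gamma^2+o(1))L$.

### A. Proof of Proposition 3

On the unit circle,

$$
|P_\phi(e^{i\vartheta})|=1-\tfrac14(\cos\vartheta-\cos\phi)^2 .
$$

Hence $|P_\phi|\le1$ on $\overline{\mathbb D}$, with equality only at $e^{\pm i\phi}$. Also $\|P_\phi^q\|\gtrsim1$ and $P_\phi(1/z)=z^{-4}P_\phi(z)$.

Write $\omega_0=\omega(\phi)$ and fix a small $\eta>0$. By (4), the ratio $V(z)/\log(1/|z|)$ lies between $(1-\eta)\omega_0$ and $(1+\eta)\omega_0$ near $e^{\pm i\phi}$. On the rest of the closed disk, $|P_\phi|^q\le e^{-cL}$, with $c$ independent of the level $t$ chosen next. For small fixed $t$, the filter (2) therefore satisfies, on $\Gamma_t$,

$$
|f(z)|\lesssim\exp\Big(-\frac{tk}{(1+\eta)\omega_0}\Big),\qquad
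|f(1/z)|\lesssim\exp\Big(\frac{t(k+4q)}{(1-\eta)\omega_0}\Big).
$$

The first bound and Lemma 1(c), with tolerance $\eta t$, give $|\langle f,e_j\rangle|\le e^{-cL}$ for all $j\le k/((1+\eta)^3\omega_0)$.

Next, let $j=\lceil(k+4q)/((1-\eta)^3\omega_0)\rceil$, and let $h\perp e_0,\dots,e_{j-1}$ be a real unit vector. For small $t$, the curve $\Gamma_t$ surrounds zero, so

$$
\langle h,f\rangle=\frac1{2\pi i}\oint_{\Gamma_t}h(z)f(1/z)\,\frac{dz}z .
$$

The second bound and Lemma 1(b), again with tolerance $\eta t$, make this at most $e^{-cL}$ in modulus.

Up to $o(1)$ in norm, the packet thus involves only energies between

$$
\frac{(\lambda_--o(1))L}{(1+\eta)^3\omega_0}\qquad\text{and}\qquad\frac{(\lambda_++o(1))L}{(1-\eta)^3\omega_0}.
$$

Take $\eta$ small and apply Proposition 2 at width $n'$, in degree one. ∎

### B. Comparison of energies

Define the operator $N$ by $Ne_k=\min(k,J)e_k$. Primes refer to the second family.

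**Lemma 4.** *If $\beta>\max\omega/\omega'$, there is a fixed $t>0$ such that w.h.p. $\|e^{tN'}e^{-\beta tN}\|\lesssim1$.*

*Proof.* Choose $\max\omega/\omega'<\beta_1<\beta_2<\beta$. These numbers exceed one, because both profiles have mean one. By (4), $V\le\beta_1V'$ near $\mathbb T$. For small $t$, it follows that $V'\ge\beta_2t/\beta_1>t$ on the curve $\Gamma=\{V=\beta_2t\}$.

Let $f$ be a unit eigenvector of $N'$ with eigenvalue $j\le J$. Lemma 1(b) for the second family gives $\max_\Gamma|f|\lesssim e^{-tj}$. Lemma 1(c) for the first then gives $|\langle f,e_k\rangle|\lesssim e^{\beta tk-tj}$ for $k<J$. Hence

$$
\|e^{-\beta tN}f\|\lesssim Je^{-tj}+e^{-\beta tJ}\lesssim e^{-tj}.
$$

Summing over the $J+1$ eigenspaces of $N'$ gives $\|e^{-\beta tN}e^{tN'}\|\lesssim1$. Take adjoints. ∎

### C. Proof of Theorem 1

For (b), choose $\phi$ and $\lambda_\pm$ with $\gamma^2\omega'(\phi)<\lambda_-<\lambda_+<\omega(\phi)$. Apply Proposition 3 to each family.

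For (a), choose $\beta>(\gamma^*)^2$ and $\varepsilon>0$ with $\beta(1+2\varepsilon)<(1-\varepsilon)\gamma^2$. Put $D=\lceil L^{3/4}\rceil$. For $y\in\mathcal Y_n$, the part of degree above $D$ has squared norm at most $\log n/D\to0$, so we may discard it.

Let $y_\circ$ be the part of $y$ with odd degree and energy at most $(1+\varepsilon)L$ in the first reservoir. The features are odd in $u$, so the even part of $y$ is orthogonal to $\mathcal F_n$. By Proposition 2(a), the projection of $y$ on $\mathcal F_n$ has norm at most $\|y_\circ\|+o(1)$. Therefore

$$
\operatorname{err}_n(y)\ge\|y-y_\circ\|-o(1).
\tag{14}
$$

The $d$th Wiener chaos is the $d$th symmetric tensor power of the space of linear filters. Under this identification, multiplying each $h_m$ by $e^{sE(m)}$ is the operator $(e^{sN})^{\otimes d}$. The same holds for the second reservoir, and degree does not depend on the basis.

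By Lemma 4, the part of $y_\circ$ whose energy in the second reservoir exceeds $\beta(1+2\varepsilon)L$ has norm at most

$$
e^{-t\beta(1+2\varepsilon)L}\,(\log n)^{CD}\,e^{\beta t(1+\varepsilon)L}=e^{-\beta t\varepsilon L+o(L)} .
$$

The rest of $y_\circ$ is odd and has degree at most $D$. For large $n$, its energy in the second reservoir is at most $(1-\varepsilon)L(n')$. Proposition 2(b) gives $\operatorname{dist}(y_\circ,\mathcal F'_{n'})\to0$. Thus

$$
\operatorname{err}'_{n'}(y)\le\|y-y_\circ\|+o(1).
$$

All estimates are uniform in $y$, so comparison with (14) proves (a). ∎
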